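# Zero-Shot Wireless Sensing over Known Gaussian Channels: A Capacity Bound on the Transfer Error and a Sharp High-SNR Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-shot wireless sensing aims to give an unlabeled receiver a model as good as one it could have trained with labels. We show that the receiver need not resemble any labeled receiver. Suppose all receivers observe a common state through known channels, and the $K$ labeled receivers and the target are drawn exchangeably. A one-pass rule that uses only the trained local models then has expected cross-entropy within $B/(K+1)$ of local training, where $B$ is a relative entropy of the labeled state. For $Q$ equiprobable gestures and synchronized receivers with a known joint unlabeled law, $B\le\ln Q$. For linear Gaussian channels and a $D$-dimensional body motion of power at most $P$, $B$ is at most the Shannon capacity $\frac D2\ln(1+P/D)$.

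Our main result is the exact high-SNR limit. Fix $D,m,Q$, and take any $K+1=P^{o(1)}$ rank-$m$ Gaussian receivers in quantitative general position. As $P\to\infty$, the minimax error of transfer to one randomly held-out receiver is
$$(1+o(1))\min\Big\{\ln Q,\ \frac{(D-m)\ln P}{2K}\Big\},$$
when the other receivers have unlimited labeled data. Finally, on a Doppler example with random directions, convex aggregation of bounded logits needs $P^{1/2-o(1)}$ labeled receivers to reach a fixed small error, whereas $O(\ln P)$ suffice.

**Index Terms:** Distributed wireless sensing, physical-layer semantics, zero-shot transfer learning, minimax risk.

## 1 Introduction

Device-free wireless sensing recognizes gestures from the changes they cause in radio signals. These changes depend on the receiver's position and on the room, so a model trained at one receiver is often of little use at another. Collecting labels at every location is too expensive.

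Zhu et al. [1] proposed SANSee to avoid this cost. Each receiver estimates environment-related and gesture-related features, called E- and G-semantics. An unlabeled receiver then obtains a convex combination of trained models, weighted by semantic similarity. Their experiments led them to suggest that a few base models can serve an essentially unlimited number of locations.

Their transfer bound does not settle this. It assumes strongly convex losses, and it contains a regularization constant and a total variation term that are not shown to vanish as more receivers are labeled. The basic question remains: *how many labeled receivers are needed, and which physical quantity determines that number?*

One might expect that the labeled receivers must cover the space of environments. With known channels they need not, because all receivers watch the same distribution of motions. Whenever a locally trained model beats a transferred one, the comparison reveals information about that distribution, and there is only a limited amount to reveal.

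Our contributions are the following.

- For known channels and exchangeable receivers, we bound the expected loss relative to local training by $B/(K+1)$. Local models may have any architecture, and no similarity between receivers is assumed (Theorem 1).
- We determine the high-SNR minimax error, including its constant, for one held-out receiver in every regular linear Gaussian deployment of size $P^{o(1)}$ (Theorem 2). The converse constructs motion distributions that deliver a perfectly private symbol to each of logarithmically many receivers.
- We prove that convex aggregation of bounded logits can need exponentially more labeled receivers than our rule (Theorem 3).
- For bounded losses and an exact training oracle, we give a $K^{-1/2}$ guarantee that allows finite data and inexact channels (Theorem 4).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes the transfer rule, Section 5 states the results, and Section 6 concludes. Proofs are in the appendices.

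## 2 Related Work

**Cross-Domain Wireless Sensing:** Widar3.0 [2] combines the Doppler projections of several links into a velocity profile. OpalFi [3] conditions a network on the observation geometry and characterizes when a common linear representation is recoverable. Neither these works nor SANSee [1] determines the necessary number of labeled receivers.

**Transfer and Multi-View Learning:** Existing guarantees use a mixture relation between target and sources [4], a kernel on unlabeled distributions [5], or one hypothesis that is good in every domain [6]. Co-training assumes that views are individually sufficient or nearly redundant [7], [8]. In black-box transfer between two feature sets, a non-transferable component remains [9]. Corollary 1 replaces such assumptions by a random choice of the labeled views.

**Entropy Potentials:** Our update is related to Richardson–Lucy iteration [10] and iterated I-projection [11]. Relative entropy is a standard potential in apprenticeship learning [12], private data release [13] and online inverse optimization [14]. Theorem 4 applies the argument of [12], [14]. Theorem 1 uses a self-normalizing ratio of posteriors to obtain bounded total regret. Averaging successive predictors goes back to Barron [15], and predicting most measurements from a few random ones is the theme of [16].

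**Broadcast Channels and Tomography:** We couple the receivers' noises as in Sato's bound [17]. Our converse begins with random binning in the spirit of Marton [18] and resembles coding with confidential messages [19]. Here secrecy must be exact, since the learner knows entire distributions. Related questions include prescribing the shadows of a set [20] and recovering finite point sets from projections [21]. To our knowledge, Lemma 3 and the resulting minimax formula are new.

## 3 System Model and Problem Formulation

### 3.1 System Model

The gesture label $Y$ is uniform on $\mathbb Z_Q$, with $Q\ge2$, and receiver $k$ observes $X_k$. A model is a conditional distribution $h(y|x)$. Its loss and the locally optimal loss are
$$F_k(h)=\mathbb E[-\ln h(Y|X_k)],\qquad F_k^*=H(Y|X_k).$$

Receivers $k_1,\dots,k_K$ are labeled, and $k_*=k_{K+1}$ is the target. The sequence $(k_1,\dots,k_{K+1})$ is exchangeable. For example, it may be sampled with or without replacement from a network of any size.

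Let $g_k$ be the model that receiver $k$ would train if it had labels, by any method. We condition on the training data and regard these models as fixed. They are strictly positive, and $\mathbb E F_{k_*}(g_{k_*})<\infty$.

### 3.2 Physical-Layer Semantics

**Definition 1.** A *semantic representation* consists of a state $S$ in a standard Borel space, known channels $W_k$, and a known reference law $\mu_0$ for $S$. Passing $S$ through $W_k$ must reproduce the law of $(X_k,Y)$. Let $\nu$ be the unknown law of $(S,Y)$, and let $\nu_0=\mu_0\otimes\mathrm{Unif}(\mathbb Z_Q)$. The *semantic information* is $B=\mathrm{KL}(\nu\|\nu_0)$.

The channel $W_k$ plays the role of E-semantics, and $S$ that of G-semantics. We consider two scenarios, corresponding to the two transfer experiments in [1].

**In-environment transfer:** There are $M$ receivers recording the same events, and the joint unlabeled law is known. We take $S=(X_1,\dots,X_M)$, let $\mu_0$ be its law, and let $W_k$ select the $k$th entry. No propagation model is needed.

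**Cross-environment transfer:** Receivers record separate events from a common gesture law. The motion $Z\in\mathbb R^D$ satisfies $\mathbb E\|Z\|^2\le P$, and
$$X_k=A_kZ+N_k,\qquad N_k\sim\mathcal N(0,\Sigma_k),\quad\Sigma_k\succeq I_m. \tag{1}$$
The noise is independent of $(Z,Y)$. The matrix $A_k\in\mathbb R^{m\times D}$ has orthonormal rows, with $m<D$. Both $A_k$ and $\Sigma_k$ are known, and channel gains are absorbed in $\Sigma_k$. The law of $Z$ given $Y$ is otherwise arbitrary.

**Definition 2.** A deployment of the form (1) is *$(\delta,J)$-regular*, where $0<\delta\le1$, if:

1. $\Sigma_k\preceq\delta^{-2}I_m$ for every $k$;
2. for $j\ne k$, every unit vector in the row space of $A_j$ is at distance at least $\delta$ from the row space of $A_k$;
3. $\max_{k\in I}\|A_kz\|\ge\delta\|z\|$ for every $z$ and every set $I$ of $J$ receivers.

**Example (Doppler sensing).** A Doppler shift is proportional to the component of velocity along a bistatic unit vector $b_k\in\mathbb R^3$ [2], [3]. Stacking $m$ velocity samples gives $D=3m$ and $A_k=I_m\otimes b_k^{\mathsf T}$. For $M\ge3$, conditions 2 and 3 hold with $J=3$ if every three directions form a matrix with least singular value at least $\sqrt3\,\delta$.

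### 3.3 Problem Formulation

The *transfer error* of an output $h$ is $\mathbb E[F_{k_*}(h)-F_{k_*}^*]$.

For the minimax error, we allow a rule much more information than trained models. It knows the identities of all receivers, the exact law of $(X_k,Y)$ at each labeled receiver, and the exact law of $X_k$ at every receiver. It also knows the joint unlabeled law in the first scenario, and the channels in the second.

Sample $k_1,\dots,k_{K+1}$ uniformly without replacement from $M>K$ receivers. We write $\mathcal E_{\rm in}(K,M)$ and $\mathcal E_{\rm cr}(K,M)$ for the infimum over rules of the worst-case transfer error. In the first scenario, the worst case is over joint laws of $(X_1,\dots,X_M,Y)$. In the second, the deployment is fixed and the worst case is over laws of $(Z,Y)$.

## 4 Model Transfer

The coordinator maintains a law on states and labels. For such a law $\nu'$, let $h_k^{\nu'}$ be the posterior of $Y$ given $X_k$ computed from $\nu'$ and $W_k$. At each labeled receiver, the coordinator compares this prediction with the trained model and passes their ratio back through the channel.

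> **Algorithm 1: Semantic Back-Projection**
>
> **Input:** the law $\nu_0$, the channels, and the models $g_{k_1},\dots,g_{k_K}$.
>
> **For** $i=1,\dots,K$, set $h_i=h_{k_i}^{\nu_{i-1}}$ and
> $$r_i(s,y)=\int\frac{g_{k_i}(y|x)}{h_i(y|x)}\,W_{k_i}(dx|s),\qquad d\nu_i=r_i\,d\nu_{i-1}.$$
>
> **Output:** for any target $k$, the model $\bar h_k=\frac1{K+1}\sum_{i=0}^Kh_k^{\nu_i}$.

Each trained model is used once, and no labeled sample or loss value is disclosed. In the in-environment scenario, the update multiplies each event's current soft label by $g_{k_i}/h_i$.

## 5 Theoretical Results

### 5.1 Achievable Transfer Error

**Theorem 1.** *Suppose $B<\infty$. For every sequence of receivers and every number $n$ of updates,*
$$\sum_{i=1}^n\big[F_{k_i}(h_i)-F_{k_i}(g_{k_i})\big]\le B. \tag{2}$$
*For exchangeable receivers, Algorithm 1 therefore satisfies*
$$\mathbb E\big[F_{k_*}(\bar h_{k_*})-F_{k_*}(g_{k_*})\big]\le\frac B{K+1}. \tag{3}$$

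Write $C_d(P)=\frac d2\ln(1+P/d)$ for the capacity of a $d$-dimensional Gaussian channel.

**Corollary 1.** *For in-environment transfer, $B\le\ln Q$. Moreover,*
$$\mathcal E_{\rm in}(K,K+1)=\frac{\ln Q}{K+1}.$$

**Corollary 2.** *Consider cross-environment transfer under (1).*

*(a) There is a semantic representation with $B\le C_D(P)$.*

*(b) If receiver $k_1$ also reports its unlabeled law, the right side of (3) can be replaced by $(\ln Q+C_{D-m}(P))/K$.*

*(c) Suppose $D=m(K+1)$, the $K+1$ row spaces are mutually orthogonal, and $\Sigma_k=I_m$. Then for every $P>0$,*
$$\lim_{Q\to\infty}\mathcal E_{\rm cr}(K,K+1)=\frac{C_D(P)}{K+1}.$$

*Proof:* See Appendix A.

These bounds do not depend on the number of unlabeled receivers, the size of the models, or the distances between environments. For example, with six gestures and 17 randomly labeled receivers in one room, the expected loss relative to local training is below $0.1$ nat.

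### 5.2 Minimax Transfer Error

The instances that make these corollaries tight are special. The next theorem keeps the number of gestures fixed and applies to every regular geometry. Define
$$n_*=\frac{(D-m)\ln P}{2\ln Q}.$$

**Theorem 2.** *Fix $D,m,Q,J$ and let $P\to\infty$. Consider any $(\delta,J)$-regular deployments of $M$ receivers with $M,\delta^{-1}\le P^{o(1)}$. For $1\le K<M$,*
$$(1-o(1))\min\Big\{1,\frac{n_*}M\Big\}\le\frac{\mathcal E_{\rm cr}(K,M)}{\ln Q}\le(1+o(1))\min\Big\{1,\frac{n_*}K\Big\}. \tag{4}$$
*In particular,*
$$\mathcal E_{\rm cr}(K,K+1)=(1+o(1))\min\Big\{\ln Q,\frac{(D-m)\ln P}{2K}\Big\}. \tag{5}$$
*If receivers are instead sampled uniformly with replacement from the $K+1$ sites, the minimax error is between $1/e-o(1)$ and $1+o(1)$ times the minimum in (5).*

*Proof:* See Appendix B.

The leading term in (5) is the same for all regular deployments. Even placing all receivers within angle $1/\ln P$ of each other does not change it, provided regularity holds.

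The number $n_*$ is a sharp threshold for one held-out receiver. Fix $\varepsilon\in(0,1)$. If $K+1\le(1-\varepsilon)n_*$, the proof gives a family of gesture laws that every receiver can recognize almost perfectly with its own labels. On that family, every transfer rule has average accuracy $1/Q$.

If $K\ge(1+\varepsilon)n_*$ and the locally optimal losses vanish, the transferred loss is at most $(\ln Q)/(1+\varepsilon)+o(1)$. By Jensen's inequality, a label sampled from the transferred model is then correct with probability at least $Q^{-1/(1+\varepsilon)}-o(1)$, which exceeds chance.

### 5.3 Error of Linear Aggregation

For models whose logits are linear in the parameters, such as logistic regression on fixed features, SANSee's aggregation averages logits.

**Theorem 3.** *Let $D=3$, $m=1$, $Q=2$ and $\Sigma_k=1$, with independent uniform directions $b_k$. For each large $P$, there is a gesture law of power at most $P$ such that $\mathbb EF^*_{k_*}=o(1)$ and the following holds.*

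*Let the base logits $\phi_1,\dots,\phi_K:\mathbb R\to[-\Lambda,\Lambda]$ be independent of the target's direction. Let $\sum_i|\xi_i|\le1$, where the coefficients may depend on the gesture law and all directions. Then the model with logit $\sum_i\xi_i\phi_i$ has expected loss at least*
$$\ln2-O\big(\Lambda\sqrt K\,P^{-1/4}(\ln P)^{3/2}\big).$$

*Proof:* See Appendix C.

If $\Lambda=P^{o(1)}$ and $K\le P^{1/2-\varepsilon}$, even oracle coefficients give the loss of random guessing in the limit. With locally optimal base models, Algorithm 1 has vanishing error on the same instance once $K/\ln P\to\infty$.

### 5.4 Finite Data and Inexact Semantics

In this subsection only, let $F_k(h)=\mathbb E\,\ell(h(X_k),Y)$ for a loss $\ell\in[0,1]$, and let $g_k$ belong to a model class $\mathcal H_k$. The coordinator has surrogate channels $\hat W_k$ on a finite state space, fixed before the receivers are sampled. Write $\hat F_k(h;\nu')$ for the loss computed from $\hat W_k$ and $\nu'$.

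Now let $h_k^{\nu'}$ minimize $\hat F_k(\cdot\,;\nu')$ over $\mathcal H_k$. We assume a minimizer is available. Replace the update in Algorithm 1 by $\nu_i\propto e^{\eta T_i}\nu_{i-1}$, where
$$T_i(s,y)=\int\big[\ell(h_i(x),y)-\ell(g_{k_i}(x),y)\big]\hat W_{k_i}(dx|s).$$
Output $h=h_{k_*}^{\nu_i}$ for a uniformly random $i\in\{0,\dots,K\}$.

**Theorem 4.** *Let $\hat\nu$ satisfy $\mathrm{KL}(\hat\nu\|\nu_0)\le\hat B$, where $\hat B>0$. Put $\Delta_k=\sup_{h\in\mathcal H_k}|F_k(h)-\hat F_k(h;\hat\nu)|$. With $\eta=\sqrt{2\hat B/(K+1)}$ and exchangeable receivers,*
$$\mathbb E[F_{k_*}(h)-F_{k_*}(g_{k_*})]\le\sqrt{\frac{2\hat B}{K+1}}+2\,\mathbb E\Delta_{k_*}.$$

*Proof:* See Appendix D.

We give two applications, both with $\nu_0$ uniform.

**Finitely many synchronized events:** Take the states to be the indices of $n_u$ independent unlabeled events, and let $\hat\nu$ attach their hidden labels. Then $\hat B=\ln Q$, and $\Delta_k$ is the usual uniform deviation of an $n_u$-sample. For classification error and a loss class of VC dimension $V$, its expectation is $O(\sqrt{V/n_u})$.

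**Nonlinear multipath:** Let $\|Z\|\le\sqrt P$ and $X_k=\Phi_k(Z)+N_k$, with standard Gaussian noise. Suppose each $\Phi_k$ is 1-Lipschitz and known uniformly to within $\gamma$. Use a $\gamma$-net of the ball as the state space, and let $\hat\nu$ round $Z$ to the net. We may take $\hat B=\ln Q+D\ln(1+2\sqrt P/\gamma)$. The true and surrogate means differ by at most $2\gamma$, so Pinsker's inequality gives $\Delta_k\le\gamma$.

## 6 Conclusion

With known channels and a common gesture law, the average cost of zero-shot transfer is at most the semantic information divided by the number of labeled receivers. For regular Gaussian deployments with one held-out receiver, we found the exact high-SNR cost.

The results are theoretical, and computing the posteriors in Algorithm 1 may be expensive in high dimension. When $M\gg\max\{K,n_*\}$, the two sides of (4) differ. The exact error of a given deployment in that regime remains open.

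## Appendix A: Proof of Theorem 1 and Its Corollaries

### A.1 Key Lemma

**Lemma 1.** *Consider gesture laws indexed by a uniformly random $\sigma\in\mathbb Z_Q^n$. Given $Y=y$, suppose $X_k$ has a law $L_{k,\sigma_k+y}$ for $k\le n$, and a fixed law for $k>n$. In the in-environment scenario, suppose also that the joint unlabeled law does not depend on $\sigma$. At any unlabeled target $k\le n$, every rule then has expected loss at least $\ln Q$ and expected accuracy $1/Q$.*

*Proof:* Since $Y$ is uniform, no unlabeled law depends on $\sigma$. The labeled law at receiver $j$ depends at most on $\sigma_j$. The output $h$ is therefore independent of $\sigma_k$. Given $h$, the variables $Y$ and $\sigma_k+Y$ are independent and uniform, so $Y$ is uniform and independent of $X_k$. Both claims follow. ∎

### A.2 Proof of Theorem 1

We first check by induction that each $\nu_i$ is a probability law equivalent to $\nu_0$. If this holds for $\nu_{i-1}$, the class-conditional laws of $X_{k_i}$ under $\nu_{i-1}$ are mutually equivalent. We may thus choose $h_i>0$, and then $r_i>0$. If $L$ is the law of $X_{k_i}$ under $\nu_{i-1}$, then
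$$\int r_i\,d\nu_{i-1}=\int\sum_yh_i(y|x)\frac{g_{k_i}(y|x)}{h_i(y|x)}\,L(dx)=1.$$
Since $\nu\ll\nu_0$, the versions chosen for the posteriors do not affect their losses.

The negative part of $\ln(g_{k_i}/h_i)$ is integrable, because this function is at least $\ln g_{k_i}$. Jensen's inequality inside the channel gives
$$\mathbb E_\nu\ln r_i\ge F_{k_i}(h_i)-F_{k_i}(g_{k_i}).$$
On the other hand,
$$\sum_{i=1}^n\mathbb E_\nu\ln r_i=\mathbb E_\nu\ln\frac{d\nu_n}{d\nu_0}=B-\mathrm{KL}(\nu\|\nu_n)\le B.$$
This proves (2).

For the analysis, perform one more update at $k_{K+1}$. The law $\nu_i$ depends only on $k_1,\dots,k_i$. By exchangeability, for $0\le i\le K$,
$$\mathbb E\big[F_{k_*}(h_{k_*}^{\nu_i})-F_{k_*}(g_{k_*})\big]=\mathbb E\big[F_{k_{i+1}}(h_{i+1})-F_{k_{i+1}}(g_{k_{i+1}})\big]. \tag{6}$$
Average over $i$, apply (2) with $n=K+1$, and use convexity of $-\ln$. This gives (3). ∎

### A.3 Proof of Corollary 1

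Here $B=\ln Q-H(Y|S)\le\ln Q$. For the minimax upper bound, let $g_k$ be the true posterior mixed with an arbitrarily small uniform component.

For the lower bound, let $X_1=Y+\sigma_1$ and let all other observations be constant. Then $F_1^*=0$, and receiver 1 is the target with probability $1/(K+1)$. Apply Lemma 1 with $n=1$. ∎

### A.4 Proof of Corollary 2

(a) Put $S=Z+N$, with an independent $N\sim\mathcal N(0,I_D)$. The channels $W_k(\cdot|s)=\mathcal N(A_ks,\Sigma_k-I_m)$ reproduce (1). For a $d$-dimensional $Z'$ of power at most $P$, and $v=1+P/d$,
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(Z',I_d)\,\|\,\mathcal N(0,vI_d)\big)=\frac d2\ln v+\frac{d+\mathbb E\|Z'\|^2}{2v}-\frac d2\le C_d(P). \tag{7}$$
Choose $\mu_0=\mathcal N(0,(1+P/D)I_D)$. Convexity of relative entropy gives $B\le C_D(P)$.

(b) Condition on $k_1$. The law of $X_{k_1}$ determines that of $A_{k_1}S$, because Gaussian characteristic functions do not vanish. Let $\mu_0$ give $A_{k_1}S$ this law. Let it make the orthogonal component $S^\perp$ an independent centered Gaussian, with variance $1+P/(D-m)$ per coordinate.

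Given $(Z,Y,A_{k_1}S)$, the true law of $S^\perp$ is $\mathcal N(Z^\perp,I)$. The chain rule, convexity and (7) yield
$$B\le I(Y;A_{k_1}S)+C_{D-m}(P)\le\ln Q+C_{D-m}(P).$$
Apply Theorem 1 to $k_2,\dots,k_{K+1}$, which remain exchangeable.

(c) Choose $c_0,\dots,c_{Q-1}\in\mathbb R^m$ with average squared norm at most $mP/D$, whose empirical law tends weakly to $\mathcal N(0,(P/D)I_m)$ as $Q\to\infty$. Define $Z$ by $A_kZ=c_{\sigma_k+Y}$ for all $k$.

By Lemma 1, the error at each target is at least $I(Y;X_k)$. By lower semicontinuity of mutual information, its lower limit is at least $\frac m2\ln(1+P/D)=C_D(P)/(K+1)$. Part (a), with $g_k$ the true posterior, gives the reverse inequality. ∎

## Appendix B: Proof of Theorem 2

We construct motion densities that show each receiver one symbol and reveal nothing about the other symbols. Random binning gives approximately correct projections. A Fourier correction makes them exact, and adding a common background density restores positivity.

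### B.1 Key Lemmas of Theorem 2

Fix $\varepsilon\in(0,1)$, take $P$ large, and put
$$R=\frac{\sqrt P}2,\qquad\rho=\frac{\ln P}\delta,\qquad n=\min\Big\{M,\Big\lfloor\frac{(1-\varepsilon)(D-m)\ln R}{\ln Q}\Big\rfloor\Big\}.$$
The notation $\lesssim$ hides constants depending only on $D,m,Q,J,\varepsilon$. Write $[n]=\{1,\dots,n\}$. Let $G$ be the uniform density on the centered ball $\mathcal B$ of radius $R$, and let $G_k$ be its image under $A_k$.

For each $k\le n$, partition $\mathbb R^m$ into a grid of cubes of side $\rho$ such that, for $U\sim G_k$,
$$\Pr[U\text{ and }U+N_k\text{ lie in different cubes}]\le m/\ln P. \tag{8}$$
Such a grid exists, because a uniformly shifted grid gives probability at most $\mathbb E\|N_k\|_1/\rho\le m/(\delta\rho)$.

Give every cube of every grid an independent uniform symbol in $\mathbb Z_Q$. This defines random maps $f_k:\mathbb R^m\to\mathbb Z_Q$. For $u\in\mathbb Z_Q^n$ and $I\subseteq[n]$, define
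$$w_{k,u}(x)=Q\,\mathbf 1\{f_k(x)=u_k\},\qquad t_{I,u}(z)=\prod_{k\in I}w_{k,u}(A_kz).$$
For $k>n$, set $w_{k,u}=1$.

We use two kinds of pairs $(\pi,I)$:

- $\pi=\pi_0$ is $(2R)^{-D}$ times Lebesgue measure on $\mathcal B$, and $I=[n]$.
- $\pi=\pi_{k,x}$ is $(2R)^{-(D-m)}$ times Lebesgue measure on $\{z\in\mathcal B:A_kz=x\}$, and $I=[n]\setminus\{k\}$. Here $k\le M$ and $x\in\mathbb R^m$.

**Lemma 2.** *There is $\zeta\le R^{-\varepsilon/4+o(1)}$ such that, for each of these pairs and every deterministic measurable $\varphi$ with $|\varphi|\le1$,*
$$\mathbb E\max_u\Big|\int\varphi\,(t_{I,u}-1)\,d\pi\Big|\lesssim\zeta.$$

*Proof:* Put $\alpha_1=\rho/(\delta R)$ and $\alpha_2=(\sqrt m\,\alpha_1)^{D-m}$. The measure $\pi$ has total mass at most 1, and every ball of radius $\sqrt m\rho/\delta$ has mass at most $\alpha_2$.

For $j\in I$, the preimage under $A_j$ of a cube has mass at most $\alpha_1$. Indeed, by regularity condition 2, a row of $A_j$ has a component of length at least $\delta$ in $\ker A_k$. Within the slice, the preimage therefore lies in a slab of width $\rho/\delta$. For $\pi_0$, it lies in a slab of width $\rho$.

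By the choice of $n$,
$$\theta:=n\alpha_1+Q^n\alpha_2\le R^{-\varepsilon+o(1)}.$$
Fix $u$, write $t=t_{I,u}$, and fix an even integer $q\ge4D/\varepsilon$. We claim that
$$\mathbb E\Big(\int\varphi\,(t-1)\,d\pi\Big)^q\le\int\Big|\mathbb E\prod_{i=1}^q(t(z_i)-1)\Big|\,d\pi^{\otimes q}\lesssim\theta^{q/2}. \tag{9}$$

Call $z_i$ and $z_j$ *linked* if $A_kz_i$ and $A_kz_j$ share a cube for some $k\in I$. If some $z_i$ is linked to no other point, then $t(z_i)$ is independent of the other factors and has mean 1. The integrand then vanishes.

Otherwise the graph of links has at most $q/2$ components. Its vertices can be ordered so that at least $q/2$ points are linked to an earlier point. By symmetry, at the cost of a factor $q!$, we may restrict to tuples whose given order has this property.

Let $a_i$ count the indices $k\in I$ for which $z_i$ shares its cube with an earlier point. For $T\subseteq[q]$, let $d_k(T)$ count the cubes occupied by the points $A_kz_i$ with $i\in T$. Then
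$$\mathbb E\prod_{i\in T}t(z_i)=\prod_{k\in I}Q^{|T|-d_k(T)}\le Q^{a_1+\dots+a_q}.$$
The integrand in (9) is therefore at most $2^qQ^{a_1+\dots+a_q}$.

If $a_i>qJ$, then $z_i$ shares at least $J$ cubes with a single earlier point. By regularity condition 3, it lies within $\sqrt m\rho/\delta$ of that point. Hence, for fixed $z_1,\dots,z_{i-1}$,
$$\int Q^{a_i}\mathbf 1\{a_i\ge1\}\,\pi(dz_i)\le Q^{qJ}qn\alpha_1+Q^nq\alpha_2\lesssim\theta.$$
The integral over $\{a_i=0\}$ is at most 1. Fix the set of indices with $a_i\ge1$, which has at least $q/2$ elements, and integrate $z_q,\dots,z_1$ in turn. Summing over the at most $2^q$ such sets proves (9).

Finally, bound the $q$th power of the maximum over $u$ by the sum of the $Q^n$ individual $q$th powers. The lemma follows with
$$\zeta=Q^{n/q}\theta^{1/2}\le R^{D/q-\varepsilon/2+o(1)}\le R^{-\varepsilon/4+o(1)}.\qquad∎$$

**Lemma 3.** *There are maps $f_1,\dots,f_n$ and probability densities $p_u$ on $\mathbb R^D$, indexed by $u\in\mathbb Z_Q^n$, with the following properties when $Z\sim p_u$.*

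*(a) The law of $A_kZ$ depends only on $u_k$ if $k\le n$, and does not depend on $u$ if $k>n$.*

*(b) $\mathbb E\|Z\|^2\le P$.*

*(c) If $u$ is uniform, then $\Pr[f_k(X_k)=u_k]\ge1-o(1)$, uniformly in $k\le n$.*

*Proof:*

**Step 1: approximate projections.** Put $\lambda_u=G\,t_{[n],u}\ge0$. Write its image under $A_k$ as $w_{k,u}G_k+e_{k,u}$. Since $G=c_D(2R)^{-D}$ on $\mathcal B$ for a constant $c_D$,
$$e_{k,u}(x)=c_D(2R)^{-m}w_{k,u}(x)\int\big(t_{[n]\setminus\{k\},u}-1\big)\,d\pi_{k,x}.$$
The function $\bar e_k=\max_u|e_{k,u}|$ is supported in $\|x\|\le R$. Lemma 2 gives
$$\mathbb E\|\bar e_k\|_1\lesssim\zeta\qquad(1\le k\le M). \tag{10}$$

**Step 2: exact projections.** We use the transform $\hat f(\omega)=\int f(z)e^{-\mathrm i\omega\cdot z}dz$. Fix a real Schwartz function $\kappa_0$ on $\mathbb R^{D-m}$ with $\hat\kappa_0(0)=1$ and $\hat\kappa_0=0$ outside the unit ball. Fix a real Schwartz function $\psi_0$ on $\mathbb R^D$ with $\hat\psi_0=1$ on the unit ball. Rescale them by
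$$\hat\kappa(\omega)=\hat\kappa_0(R\omega),\qquad\hat\psi(\omega)=\hat\psi_0(\delta R\omega).$$
Let the rows of $A_k^\perp$ be an orthonormal basis of $\ker A_k$, and put
$$\beta_{k,u}(z)=e_{k,u}(A_kz)\,\kappa(A_k^\perp z).$$
Define the integrable, possibly signed, function
$$\tilde\lambda_u=\lambda_u-(\lambda_u-G)*\psi-\sum_{k=1}^M(\beta_{k,u}-\beta_{k,u}*\psi). \tag{11}$$
Its Fourier transform is $\hat G\hat\psi+(\hat\lambda_u-\sum_k\hat\beta_{k,u})(1-\hat\psi)$.

Let $\omega$ lie in the row space of $A_j$. For $k\ne j$, regularity gives $\|A_k^\perp\omega\|\ge\delta\|\omega\|$. Thus
$$\hat\beta_{k,u}(\omega)=\hat e_{k,u}(A_k\omega)\,\hat\kappa(A_k^\perp\omega)$$
can be nonzero only if $\|\omega\|\le1/(\delta R)$, where $1-\hat\psi$ vanishes. For $k=j$, we have $\hat\beta_{j,u}(\omega)=\hat e_{j,u}(A_j\omega)$. The transform of $\tilde\lambda_u$ at $\omega$ is therefore
$$\hat G(\omega)\hat\psi(\omega)+\widehat{w_{j,u}G_j}(A_j\omega)\,(1-\hat\psi(\omega)).$$
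This restriction determines the image of $\tilde\lambda_u$ under $A_j$. Hence that image depends only on $u_j$ for $j\le n$, and is fixed for $j>n$. Taking $\omega=0$ also gives $\int\tilde\lambda_u=1$.

**Step 3: size of the correction.** Put
$$c(z)=\max_u|\tilde\lambda_u(z)-\lambda_u(z)|,\qquad\|f\|_*=\int|f(z)|\,(1+\|z\|/R)^2dz.$$
This norm is submultiplicative under convolution, and $\|\psi\|_*\lesssim1$. Also $\|\max_u|\beta_{k,u}|\|_*\lesssim\|\bar e_k\|_1$. By (10), the sum in (11) contributes $\lesssim M\zeta$ to $\mathbb E\|c\|_*$.

For the remaining term,
$$((\lambda_u-G)*\psi)(z)=c_D\int\psi(z-z')\big(t_{[n],u}(z')-1\big)\,\pi_0(dz').$$
Rapid decay of $\psi_0$ gives
$$\sup_{z'\in\mathcal B}|\psi(z-z')|\lesssim(\delta R)^{-D}(1+\|z\|/R)^{-D-3}.$$
Apply Lemma 2 for each $z$ and integrate. The contribution is $\lesssim\delta^{-D}\zeta$. Consequently,
$$\mathbb E\Big[\|c\|_*+\sum_k\|\bar e_k\|_1\Big]\lesssim(M+\delta^{-D})\zeta=o(1).$$
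Fix a realization of the maps $f_k$ for which the bracket is at most its expectation.

**Step 4: positivity.** Define
$$p_u=\frac{\tilde\lambda_u+c}{1+\|c\|_1}.$$
Since $\lambda_u\le\tilde\lambda_u+c\le\lambda_u+2c$, this is a probability density. The function $c$ does not depend on $u$, so Step 2 proves (a).

The function $\lambda_u$ is supported in $\mathcal B$ and has mass at most $1+\|c\|_1$. The second moment of $p_u$ is thus at most $R^2(1+2\|c\|_*)\le P$. This proves (b).

The image of $p_u$ under $A_k$ is pointwise at least $(w_{k,u}G_k-\bar e_k)/(1+\|c\|_1)$. Averaging over $u_k$, with $U\sim G_k$, gives
$$\Pr[f_k(X_k)=u_k]\ge\frac{\Pr[f_k(U+N_k)=f_k(U)]-\|\bar e_k\|_1}{1+\|c\|_1}.$$
By (8), this is $1-o(1)$, which proves (c). ∎

### B.2 Proof of Theorem 2

For the upper bound in (4), use the better of two rules. The uniform model has error at most $\ln Q$. Corollary 2(b), with the true posteriors as local models, gives error at most
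$$\frac{\ln Q+C_{D-m}(P)}K=(1+o(1))\frac{n_*\ln Q}K.$$

For the lower bound, choose $\sigma\in\mathbb Z_Q^n$ uniformly. Given $Y=y$, let $Z$ have density $p_{\sigma+(y,\dots,y)}$. By Lemma 3(b), the power constraint holds. By Lemma 3(a), Lemma 1 applies.

For each $k\le n$ and every $\sigma$, parts (a) and (c) show that $f_k(X_k)-\sigma_k=Y$ with probability $1-o(1)$. Fano's inequality gives $F_k^*=o(1)$. The target lies in $[n]$ with probability $n/M$, and the error at any other target is nonnegative. Therefore
$$\mathcal E_{\rm cr}(K,M)\ge\frac nM(\ln Q-o(1))\ge(1-\varepsilon-o(1))\min\Big\{1,\frac{n_*}M\Big\}\ln Q.$$
Since $\varepsilon$ is arbitrary, (4) follows. As $n_*\to\infty$, the ratio of $\min\{1,n_*/(K+1)\}$ to $\min\{1,n_*/K\}$ tends to 1 uniformly in $K$. This gives (5).

Under sampling with replacement, the upper bound is unchanged. The target's site is unlabeled with probability $(1-\frac1{K+1})^K\ge1/e$, independently of which site it is. The lower bound thus loses at most a factor $e$. ∎

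## Appendix C: Proof of Theorem 3

Write the labels as $\pm1$. Let $\tau$ be uniform on $[-1,1]$ and $Z=(\sqrt P\tau,0,0)$. Divide $[-1,1]$ into $2L$ equal cells, where $L=\lfloor\sqrt P/\ln P\rfloor$, and let $Y$ alternate between cells.

The target observes $X=a\sqrt P\tau+N$. Here $a$, the first coordinate of its direction, is uniform on $[-1,1]$. The estimate $X/(a\sqrt P)$ leaves the correct cell with probability at most $\min\{1,1/(|a|\ln P)\}$. Dominated convergence and Fano's inequality give $\mathbb EF_{k_*}^*=o(1)$.

Let $\chi(\tau)=Y(\tau)/2$ on $[-1,1]$, extended by zero. Summing the alternating geometric series gives
$$|\hat\chi(L\theta)|=\frac{|\tan(\theta/2)\sin(L\theta)|}{L|\theta|}.$$
The numerator is $O(|\theta|)$ near zero and has integral $O(\ln L)$ over each period. Hence
$$\int|\hat\chi(\omega)|\,|\omega|^{-1/2}d\omega=L^{-1/2}\int\frac{|\tan(\theta/2)\sin(L\theta)|}{|\theta|^{3/2}}\,d\theta=O(L^{-1/2}\ln L). \tag{12}$$

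Condition on the base logits, and put $\varphi_i(x)=\mathbf 1\{|x|\le1\}\,\mathbb E\phi_i(\sqrt Px+N)$. By Parseval's identity,
$$\Gamma_i(a):=\mathbb E[Y\phi_i(X)\mid a]=\int\chi(\tau)\varphi_i(a\tau)\,d\tau=\frac1{2\pi}\int\overline{\hat\chi(\omega)}\,\frac{\hat\varphi_i(\omega/a)}{|a|}\,d\omega.$$
A change of variables gives
$$\int_{\mathbb R}a^{-2}|\hat\varphi_i(\omega/a)|^2da=\frac{2\pi\|\varphi_i\|_2^2}{|\omega|}\le\frac{4\pi\Lambda^2}{|\omega|}.$$
Minkowski's inequality and (12) now yield $\|\Gamma_i\|_{L^2[-1,1]}=O(\Lambda L^{-1/2}\ln L)$. Thus
$$\mathbb E\max_i|\Gamma_i(a)|=O\big(\Lambda\sqrt{K/L}\,\ln L\big).$$
Finally, $\ln(1+e^{-v})\ge\ln2-v/2$. Given $a$, the aggregated model therefore has loss at least $\ln2-\frac12\max_i|\Gamma_i(a)|$. Substituting the value of $L$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

As in Appendix A, run $K+1$ updates for the analysis. Since $g_{k_i}\in\mathcal H_{k_i}$ and $h_i$ is a minimizer, $\mathbb E_{\nu_{i-1}}T_i\le0$. As $|T_i|\le1$, Hoeffding's lemma gives $\ln\mathbb E_{\nu_{i-1}}e^{\eta T_i}\le\eta^2/2$. Hence
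$$\hat B\ge\mathbb E_{\hat\nu}\ln\frac{\nu_{K+1}}{\nu_0}\ge\eta\sum_{i=1}^{K+1}\mathbb E_{\hat\nu}T_i-\frac{(K+1)\eta^2}2.$$
The average of $\mathbb E_{\hat\nu}T_i$ is thus at most $\sqrt{2\hat B/(K+1)}$. Also,
$$F_{k_i}(h_i)-F_{k_i}(g_{k_i})\le\mathbb E_{\hat\nu}T_i+2\Delta_{k_i}.$$
The exchangeability identity (6) holds for this rule too. Averaging it over $i$ proves the theorem. ∎
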